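# Anti-Learning a Modular Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Doshi, He, Das and Gromov hypothesized that a 2-layer network reaches 100% test accuracy on every modular polynomial of the form $h(g_1(x)+g_2(y))$. We ask what it predicts when $h$ is far from invertible. We study $(x+y)^{(p-1)/2} \bmod p$ for large primes $p$, with wide quadratic networks that globally minimize the MSE loss plus a suitably scaled weight penalty. (i) If a small random fraction $\epsilon$ of the data is held out, then with high probability the test accuracy is $O(\sqrt\epsilon\,(1+\text{test loss}))$, although guessing scores 50%. When the test loss is bounded, the predictions are approximately an explicit *negative* multiple of the truth. (ii) For $\epsilon=p^{-\alpha}$ with small $\alpha$, train accuracy tends to 100% and test accuracy to 0%, with no assumption on the test loss. We prove this for ordinary weight decay when the test pairs lie in $p^{1-\delta}$ rows of the table, $0<\delta<\alpha/2$, and for the cubic penalty with a uniform split. Thus the hypothesis fails for global minimizers.

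## 1 Introduction

Networks trained on part of a modular arithmetic table often generalize long after fitting it, a phenomenon called grokking (Power et al., 2022). For modular addition, much is known about the solutions. Gromov (2023) wrote down periodic weights for a quadratic network, and Morwani et al. (2024) derived such weights from margin maximization. Mohamadi et al. (2024) proved generalization for quadratic networks of bounded norm. Gu et al. (2026) proved it for minimum-norm ReLU networks on finite abelian groups. Known failures come from tasks the network cannot represent (Kam et al., 2026), from random tables that no learner can predict (Gu et al., 2026), and, empirically, from splits that respect a symmetry of the task (Tian et al., 2026).

Doshi et al. (2024, Hypothesis 5.1) proposed that every polynomial $h(g_1(x)+g_2(y))$ is learnable, for arbitrary functions $h,g_1,g_2$ on $\mathbb F_p$. They point to an analytical solution for invertible $h$, and test $h(t)=t^2,t^3,t^4$. In this work we go to the other end of this family, $h(t)=t^{(p-1)/2}$. The label then says only whether $x+y$ is a square, so the task asks for less than addition does. We show that, in certain regimes with abundant training data, optimal quadratic networks get almost every unseen pair wrong. Systematic performance below chance is called *anti-learning*, and was analyzed by Kowalczyk and Chapelle (2005) for classifiers on specially symmetric point sets. Here it occurs in a network that learns its own features, and the weight penalty causes it. Our table is nearly a Hadamard matrix, so norm-based generalization bounds give no guarantee for it (Srebro and Shraibman, 2005). Those bounds do not say what is predicted instead, and to our knowledge the sign reversal is new.

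## 2 The Legendre Symbol of a Sum

Let $p$ be an odd prime and $\chi$ the Legendre symbol. The task is
$$f(x,y)=(x+y)^{(p-1)/2}\bmod p=\chi(x+y)\in\{0,1,-1\}.$$
We use the network of Doshi et al., with one-hot inputs, $p$ output logits and quadratic activation:
$$F(x,y)=\sum_{k=1}^N w_k\,\big(u_k(x)+v_k(y)\big)^2,\qquad \theta_k=(u_k,v_k,w_k)\in\mathbb R^{3p}.$$
Split $\mathbb F_p^2$ into a training set $\Omega$ and a test set $\Theta$. A *trained network* is any global minimizer of
$$\mathcal J=\frac1p\sum_{(x,y)\in\Omega}\|F(x,y)-e_{f(x,y)}\|^2+\lambda\sum_k s_k^{\,q},\qquad s_k=\Big(\frac23\Big)^{3/2}\frac{\|\theta_k\|^3}{\sqrt p}.\tag{1}$$
We call $s_k$ the size of neuron $k$. The choice $q=2/3$ is **ordinary weight decay** on both layers. The choice $q=1$ is the **cubic penalty** used by Morwani et al. The scaling makes the two terms comparable for fixed $\lambda$.

Throughout, $q\in\{2/3,1\}$ and $0<\lambda\le1/2$ are fixed, $N\ge2p+1$, and $p\to\infty$. Constants $C$ depend only on $q$ and $\lambda$. Write $\mathcal L_{\rm test}$ for the mean of $\|F-e_f\|^2$ over $\Theta$. Write $\Delta=F_1-F_{-1}$ for the gap between the two competing logits, viewed as a $p\times p$ matrix.

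### 2.1 Analytical solution

Let $\hat w=(e_1-e_{-1})/\sqrt2$. For unit vectors $u,v$, the positive multiple of $(u,v,\hat w)$ of size $s$ adds $\frac s2(u(x)+v(y))^2$ to $\Delta/\sqrt p$. Take any matrix with singular value decomposition $Y=\sum_i\sigma_iu_iv_i^\top$, and put $\Phi(Y)=\sum_i\sigma_i^q$ and $\|Y\|_*=\sum_i\sigma_i$.

- For $q=1$, use the directions $(u_i,v_i,\hat w)$ and $(u_i,-v_i,-\hat w)$, each with size $\sigma_i/2$. The terms $u_i(x)^2$ and $v_i(y)^2$ cancel.
- For $q=2/3$, use $(u_i,v_i,\hat w)$ with size $\sigma_i$. The unwanted term $a(x)=\frac12\sum_i\sigma_iu_i(x)^2$ is cancelled by one neuron in direction $(\sqrt{a/\|a\|_1},0,-\hat w)$, of size $O(\|Y\|_*)$. Treat the term in $y$ likewise.

One more neuron, of size $O(\sqrt p)$, outputs the constant $(e_1+e_{-1})/2$. With at most $2p+1$ neurons we obtain
$$F=\frac{1+\sqrt p\,Y}2\,e_1+\frac{1-\sqrt p\,Y}2\,e_{-1},\qquad \sum_ks_k^q\le\Phi(Y)+C\sqrt p+C\|Y\|_*^{2/3}.\tag{2}$$

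Let $M_{xy}=\chi(x+y)$. Taking $Y=M/\sqrt p$ gives the exact one-hot answer whenever $x+y\ne0$. The singular vectors of $M$ can be chosen to be sinusoids, so this is a periodic solution of the familiar kind.

### 2.2 Comparison with trained networks

Let $c$ minimize $\psi(t)=\frac12(t-1)^2+\lambda t^q$ over $t\ge0$. For $q=1$ we have $c=1-\lambda$. For $q=2/3$, $c$ is the root of $\lambda=\frac32(1-c)c^{1/3}$ in $(\frac12,1)$. Indeed, this root is the only interior local minimum, and $\psi(c)=\frac12(1-c)(1+2c)<\psi(0)$. Define
$$\beta=1\quad(q=1),\qquad\qquad\beta=\frac{2c}{2c-1}>2\quad(q=2/3).$$

**Theorem 2.1 (Sign reversal).** *Put each pair in the test set independently with probability $\epsilon$, where $p^{-1/24}\le\epsilon\le1/2$. With probability $1-o(1)$, every trained network satisfies*
$$\frac1{|\Theta|}\sum_{(x,y)\in\Theta}\big|\Delta(x,y)+\beta\,\chi(x+y)\big|\le C\sqrt\epsilon\,(1+\mathcal L_{\rm test}).\tag{3}$$
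*Consequently,*
$$\text{test accuracy}\le C\sqrt\epsilon\,(1+\mathcal L_{\rm test}),\qquad\mathcal L_{\rm test}\ge\tfrac12(1+\beta)^2-C\sqrt\epsilon.$$

The theorem is informative when $\epsilon$ is small, for instance a small constant. The correct gap is $\chi(x+y)$. A trained network with bounded test loss outputs about $-\beta\chi(x+y)$ instead. Even to match guessing, it would need a test loss of order at least $\epsilon^{-1/2}$. Under ordinary weight decay its test loss exceeds $9/2$ for small $\epsilon$, whereas the constant output $(e_1+e_{-1})/2$ has loss $\frac12+o(1)$.

The mechanism is already visible in the Hadamard matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Hide the last entry. A penalty that favors low rank fills in $+1$, because the true value makes the singular values as equal as possible. Our table is also nearly orthogonal: $MM^\top=pI-\mathbf 1\mathbf 1^\top$ and $M\mathbf 1=0$.

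The proof shows that this effect survives when many entries are hidden at once. Appendix A collects facts about the random split. Appendix B reduces (1) to matrix completion with penalty $\Phi$. Appendix C linearizes the optimality condition and shows that the hidden entries barely interact.

## 3 Vanishing Test Accuracy

Theorem 2.1 leaves room for a trained network with enormous test outputs. We now exclude this in two settings.

**Theorem 3.1.** *Fix $0<\alpha\le1/24$ and let $\epsilon=p^{-\alpha}$. Let $A\subseteq\mathbb F_p$ be any set of $\lceil p^{1-\delta}\rceil$ elements. Put each pair of $A\times\mathbb F_p$ in the test set independently with probability $\epsilon$, and train on all other pairs. Assume one of the following:*

1. *Cubic penalty, uniform split: $q=1$ and $\delta=0$.*
2. *Ordinary weight decay: $q=2/3$, $\lambda\le1/20$, and $\delta\in(0,\alpha/2)$ is fixed.*

*Then, with probability $1-o(1)$, every trained network has train accuracy $1-o(1)$ and test accuracy at most $p^{\delta-\alpha/2+o(1)}$.*

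In particular, the two large classes are almost perfectly fitted on the training set and almost never identified on the test set. The proof is in Appendix D. It uses optimality to bound the test outputs outside a few rows and columns, after which the argument for Theorem 2.1 applies.

## 4 Discussion

We have shown that the form $h(g_1(x)+g_2(y))$ does not guarantee generalization. Theorem 3.1(2) contradicts Hypothesis 5.1 of Doshi et al., and hence its extension to general architectures, if training is understood as global minimization of MSE with weight decay. By relabelling, both theorems hold for $\chi(g_1(x)+g_2(y))$ whenever $g_1,g_2$ are permutations. The property responsible is the flat Fourier spectrum of $\chi$, so a classification of learnable polynomials for these minimizers must take account of $h$.

Our results have three limitations. They concern minimizers, not the trajectory of SGD or Adam. They are asymptotic and need a small test fraction, so they do not cover $p=97$ with a 50% split. Finally, for ordinary weight decay with a uniform split we prove only Theorem 2.1. In that case we have not excluded a minimizer that uses a few huge test outputs to lower its rank. We expect the following, but do not prove it.

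**Hypothesis 4.1.** *For every fixed test fraction $\epsilon\in(0,1)$, a uniform split and sufficiently small $\lambda$, networks trained on $\chi(x+y)$ with ordinary weight decay have limiting test accuracy strictly below 50%.*

## Appendix A: Random test sets

**Notation.** We write $\|Y\|$ for the operator norm and $|Y|_1$ for the sum of the absolute values of the entries. The map $P_S$ keeps the entries in $S$ and zeroes the rest. A *line* is a row or a column. Put
$$Q=\frac M{\sqrt p}+\frac{\mathbf 1\mathbf 1^\top}p,\qquad\mathcal RY=QY^\top Q,\qquad\gamma=p^{11/12}\le\epsilon^2p.$$
The matrix $Q$ is orthogonal, its entries are at most $2/\sqrt p$ in absolute value, and $\|Q-M/\sqrt p\|_F=1$. The map $\mathcal R$ is self-adjoint and preserves singular values. As a $p^2\times p^2$ matrix, its entries are at most $4/p$ in absolute value.

We use three standard facts (Bhatia, 1997):

- $\Phi(Y+Y')\le\Phi(Y)+\Phi(Y')$.
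- $S\mapsto\operatorname{tr}S^{q/2}$ is concave on positive semidefinite matrices.
- Mirsky's inequality: $\sum_i(\sigma_i(Y)-\sigma_i(Y'))^2\le\|Y-Y'\|_F^2$.

Let $\Theta_0$ contain each pair independently with probability $\epsilon\in[p^{-1/24},1/2]$, and write $P_0=P_{\Theta_0}$. In both theorems $\Theta=\Theta_0\cap(A\times\mathbb F_p)$ for a fixed set $A$ of size $\rho p$, with $\rho=1$ for the uniform split.

**Lemma A.1.** *With probability $1-o(1)$, the following hold simultaneously for all matrices $Y$.*

(a) *Every line contains between $\epsilon p/2$ and $2\epsilon p$ pairs of $\Theta_0$.*

(b) $|P_0Y|_1\le\epsilon|Y|_1+C\sqrt{\epsilon p}\,\|Y\|_*$.

(c) $|P_0\mathcal RP_0Y|_1\le C\epsilon p\|Y\|_F$ *and* $\|P_0\mathcal RP_0Y\|_F\le C\sqrt{\epsilon\log p}\,\|Y\|_F$.

(d) *If $Y$ is supported on $I\times I'$, and there $Y_{xy}=\langle a_x,b_y\rangle$ with $\|a_x\|,\|b_y\|\le1$, then*
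$$\|P_0Y\|_F^2\le C\epsilon\|Y\|_F^2+C(|I|+|I'|)\log^3p.$$

(e) *For every $x$, the submatrix of $Q$ with rows $A$ and columns $\{y:(x,y)\in\Theta_0\}$ has squared operator norm at most $C(\epsilon+\rho\log p)$.*

These estimates adapt known arguments. Part (b) follows Srebro and Shraibman (2005), part (c) follows Bourgain and Tzafriri (1987), and part (d) is close to the max-norm bound of Foygel and Srebro (2011).

*Proof.* Part (a) is the Chernoff bound.

Let $\xi$ be the indicator matrix of $\Theta_0$, and let $\tilde\xi$ be $\xi$ with independent random signs. For a set $\mathcal Y$ in the Frobenius unit ball, put
$$\Gamma=\sup_{Y\in\mathcal Y}\sum_e(\xi_e-\epsilon)|Y_e|.$$
This is a convex, 1-Lipschitz function of $\xi$. The convex Poincaré inequality, symmetrization and contraction (Boucheron et al., 2013) give
$$\operatorname{Var}\Gamma\le C,\qquad\mathbb E\,\Gamma\le2\,\mathbb E\sup_{Y\in\mathcal Y}\langle\tilde\xi,Y\rangle.\tag{4}$$

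We also use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite matrices of dimension at most $p^2$ each have norm at most $r$, and their sum has expectation at most $\mu I$. Then the sum has norm at most $C(\mu+r\log p)$, except with probability $p^{-10}$.

(b) Take $\mathcal Y$ to be the nuclear unit ball. By Seginer (2000), $\mathbb E\|\tilde\xi\|$ is at most a constant times the expected largest Euclidean norm of a line. This is $O(\sqrt{\epsilon p})$. Apply (4) and Chebyshev's inequality.

(c) The diagonal of $\mathcal R$ contributes at most $4\|Y\|_F$ and $4\|Y\|_F/p$ to the two quantities. The off-diagonal part equals $4\,\mathbb E_TP_T\mathcal RP_{T^c}$, where $T$ is a uniformly random set of pairs.

Fix $T$ and condition on $S=\Theta_0\setminus T$. Except with exponentially small probability, $|S|\le2\epsilon p^2$. For $\mathcal Y=\{P_T\mathcal RP_SY:\|Y\|_F\le1\}$, the last expectation in (4) is
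$$\mathbb E\|P_S\mathcal RP_T\tilde\xi\|_F\le\sqrt{\epsilon|S|}\le2\epsilon p.$$
Also $|Y|_1\le p$ on $\mathcal Y$. This proves the first bound for $P_{\Theta_0\cap T}\mathcal RP_S$.

The rows of $\mathcal RP_S$ have squared norm at most $32\epsilon$, and their outer products sum to at most $I$. Matrix Chernoff therefore proves the second bound for the same operator.

For each $T$, these bounds fail with probability $O(1/p)$, and the two operator norms never exceed $p$ and $1$. Their expected excesses over the bounds are thus $O(1)$ and $O(1/p)$. Average over $T$ and apply Markov's inequality.

(d) Let $m=|I|+|I'|$, and let $h\in[1/(2p),1]$ be a power of two. The Johnson–Lindenstrauss lemma maps the vectors into dimension $O(h^{-2}\log p)$ while changing all inner products by at most $h/8$. Round the coordinates to multiples of $p^{-3}$. Then $Y$ is entrywise within $h/4$ of a matrix $Y'$ in a fixed family of size $\exp(Cmh^{-2}\log^2p)$. This count includes the choice of $I,I'$.

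The set $S=\{|Y'|\ge3h/4\}$ lies between $\{|Y|\ge h\}$ and $\{|Y|\ge h/2\}$. For a fixed $S$, we have $\Pr[|S\cap\Theta_0|\ge2\epsilon|S|+z]\le e^{-z}$. A union bound gives, for all $m$, $h$ and $Y$,
$$\#\{e\in\Theta_0:|Y_e|\ge h\}\le2\epsilon\,\#\{e:|Y_e|\ge h/2\}+Cmh^{-2}\log^2p.$$
Multiply by $4h^2$ and sum over $h$. Entries smaller than $1/p$ contribute at most $1$.

(e) Apply matrix Chernoff to the columns of $Q$ restricted to $A$. They have squared norm at most $4\rho$, and their outer products sum to $I$. ∎

From now on we assume (a)–(e). All remaining arguments are deterministic.

## Appendix B: From networks to matrices

Define
$$G(Y)=\tfrac12\|P_\Omega(Y-Q)\|_F^2+\lambda\Phi(Y).$$
Call $Y$ *near-optimal* if $G(Y)\le\min G+C\gamma$. Zeroing a line does not increase $\Phi$, so it increases $G$ by at most $1/2$.

The link between weight decay and Schatten penalties is standard for linear networks (see Dai et al., 2021). Here we must also handle the other logits and the terms $u_k(x)^2$, $v_k(y)^2$.

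**Lemma B.1.** *Suppose $\|P_\Omega Y\|_F^2\le Cp$ and $\|Y\|_*\le\nu$, where $\nu\ge p$. Then zeroing $2\lceil\gamma\rceil$ suitable lines leaves operator norm at most $C\sqrt p\,\nu/\gamma$.*

*Proof.* By Lemma A.1(b), $|Y|_1\le Cp^{3/2}+\epsilon|Y|_1+C\sqrt p\,\nu$. Hence $|Y|_1\le C\sqrt p\,\nu$. Zero the $\lceil\gamma\rceil$ rows and $\lceil\gamma\rceil$ columns of largest $\ell_1$ norm. The operator norm is at most the largest $\ell_1$ norm of a remaining line. ∎

For any network, put $X=\Delta/\sqrt p$. Splitting $F-e_f$ along $\hat w$ and its orthogonal complement gives
$$\mathcal J=\tfrac12\|P_\Omega(X-M/\sqrt p)\|_F^2+\mathcal J^\perp+\lambda\sum_ks_k^q,\tag{5}$$
where $\mathcal J^\perp\ge0$ is the loss in the complement. When the first term is $O(p)$, replacing $M/\sqrt p$ by $Q$ changes it by $O(\sqrt p)$.

**Proposition B.2.** *For every trained network, $\mathcal J^\perp\le C\gamma$, and zeroing $O(\gamma)$ suitable lines of $X$ gives a near-optimal matrix.*

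*Proof.* We first show that
$$\min\mathcal J\le\min G+C\gamma.\tag{6}$$
Let $Y$ minimize $G$. Since $G(Y)\le G(0)\le p/2$, we have $\Phi(Y)\le Cp$. Every network of the form (2) has $\mathcal J^\perp\le3/2$. For $q=1$, (2) and (5) now give (6).

For $q=2/3$, first apply Lemma B.1 with $\nu=Cp^{3/2}$. The resulting matrix $Y'$ has $\|Y'\|\le Cp^{13/12}$, so
$$\|Y'\|_*^{2/3}\le\big(\|Y'\|^{1/3}\Phi(Y')\big)^{2/3}\le Cp^{49/54}\le C\gamma.$$
Using $Y'$ in (2) gives (6).

Now take a trained network. Comparison with the zero network gives $\mathcal J\le p$, so $\sum_ks_k\le Cp^{1/q}$. Put $\omega_k=(w_k(1)-w_k(-1))/\sqrt p$. Then
$$X=B+a\mathbf 1^\top+\mathbf 1b^\top,\qquad B=\sum_k2\omega_ku_kv_k^\top,\quad a=\sum_k\omega_ku_k^2,\quad b=\sum_k\omega_kv_k^2,$$
with squares taken entrywise. By AM–GM, $2|\omega_k|\|u_k\|\|v_k\|\le s_k$. Hence
$$\Phi(B)\le\sum_ks_k^q,\qquad\|B\|_*+\|a\|_1+\|b\|_1\le Cp^{1/q}.$$

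Zero the $\lceil\gamma\rceil$ rows with largest $|a(x)|$ and the $\lceil\gamma\rceil$ columns with largest $|b(y)|$. What remains of $X$ has nuclear norm at most $Cp^{1/q+1/12}$. Lemma B.1 then gives a matrix $\tilde X$ with $\|\tilde X\|\le Cp^{1/q-1/3}$.

Up to a matrix of rank two, $\tilde X$ equals $B$ with some lines zeroed. So $\sigma_{i+2}(\tilde X)\le\sigma_i(B)$, and $\Phi(\tilde X)\le\Phi(B)+Cp^{1-q/3}$. By (5),
$$G(\tilde X)+\mathcal J^\perp\le\mathcal J+C\gamma.$$
Together with (6), this proves both claims. ∎

## Appendix C: Sign reversal

In this appendix and the next, $X$ denotes a near-optimal matrix. Its test and training residuals are
$$E=P_\Theta(Q-X),\qquad R=P_\Omega(Q-X),\qquad X+R+E=Q.$$
For every matrix $H$, we have $\|P_\Omega(R-H)\|_F\le\|R-H\|_F$. Near-optimality therefore gives
$$\tfrac12\|R\|_F^2+\lambda\Phi(X)\le\tfrac12\|R-H\|_F^2+\lambda\Phi(X+H)+C\gamma.\tag{7}$$
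This is the majorization behind the Soft-Impute algorithm (Mazumder et al., 2010).

**Proposition C.1.** *Let $D=\epsilon p+\|E\|_F^2$. Then*
$$\|X-cQ\|_F^2\le CD,\qquad|P_\Theta(X+\beta Q)|_1\le C\sqrt{\epsilon p}\,D.$$

*Proof.* **Step 1: $X$ is close to $cQ$.** Let $\sigma_i$ be the singular values of $X$, and put $\zeta=\|X\|_*-\langle X,Q\rangle\ge0$. Taking $H=cQ-X$ in (7) and expanding gives
$$\sum_i\big(\psi(\sigma_i)-\psi(c)\big)+\zeta\le\langle cQ-X,E\rangle+C\gamma.$$
The minimum of $\psi$ is unique and nondegenerate, and $\psi$ grows quadratically. So $\psi(t)-\psi(c)\ge(t-c)^2/C$ for all $t\ge0$. Since
$$\|X-cQ\|_F^2=\sum_i(\sigma_i-c)^2+2c\zeta,$$
the first claim follows by Cauchy–Schwarz.

**Step 2: errors that the test set does not see.** Write $Y\equiv Y'$ if $Y-Y'=Y_1+Y_2$ with
$$\|Y_1\|_*+\|Y_1\|_F^2\le CD,\qquad\|Y_2\|_F^2\le C\gamma.$$
This relation is preserved by $\mathcal R$. By Lemma A.1(a,b), it implies
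$$|P_\Theta(Y-Y')|_1\le C\big(\epsilon p\sqrt D+\sqrt{\epsilon p}\,D+p\sqrt{\epsilon\gamma}\big)\le C\sqrt{\epsilon p}\,D.\tag{8}$$
The last step uses $D\ge\epsilon p$ and $\gamma\le\epsilon^2p$.

**Step 3: rotation and stretching.** Take a polar decomposition $X=WS$, with $W$ orthogonal and $S\succeq0$. Put
$$K=W-Q,\qquad T=Q(S-cI).$$
By Step 1, $\|T\|_F^2=\|X-cW\|_F^2\le CD$, and hence $\|K\|_F^2\le CD$. Also $\|K\|\le2$. Since $\|YY'\|_*\le\|Y\|_F\|Y'\|_F$, we get $K(S-cI)\equiv0$ and $QK^\top K\equiv0$.

Orthogonality of $W$ gives $K+\mathcal RK=-QK^\top K$. Therefore
$$X\equiv cQ+cK+T,\qquad\mathcal RK\equiv-K,\qquad\mathcal RT=T.\tag{9}$$

**Step 4: the optimality condition.** Let $U\Sigma V^\top$ be the part of $X$ with singular values at least $c/2$. By Step 1, at most $CD$ singular values are omitted. Put $\Pi=UU^\top$ and $\Pi'=VV^\top$. If $H=\Pi H\Pi'$, the tangent inequality for the concave function $\operatorname{tr}(\cdot)^{q/2}$ at $\Sigma^2$ gives
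$$\Phi(X+H)\le\Phi(X)+q\langle U\Sigma^{q-1}V^\top,H\rangle+C\|H\|_F^2.$$
Insert this in (7) and optimize over such $H$:
$$\|\Pi R\Pi'-\lambda qU\Sigma^{q-1}V^\top\|_F^2\le C\gamma.$$

Let $m=\psi''(c)-1$. Since $\psi'(c)=0$, for $t\ge c/2$ we have
$$\big|\lambda qt^{q-1}-(1-c)-m(t-c)\big|\le C\min\big(|t-c|,(t-c)^2\big).$$
Thus the matrix $Y=R-(1-c)W-mW(S-cI)$ satisfies $\Pi Y\Pi'\equiv0$.

Moreover $\|Y\|_F^2\le CD$, because $R-(1-c)Q=cQ-X-E$. So $Y-\Pi Y\Pi'$ has both rank and squared Frobenius norm at most $CD$, and hence nuclear norm at most $CD$. We conclude that $Y\equiv0$, that is,
$$R\equiv(1-c)(Q+K)+mT.\tag{10}$$

**Step 5: solving on the test set.** Put $d=1/(1+m)$. Equations (9) and (10) give
$$E\equiv-K-T/d,\qquad\mathcal RE\equiv K-T/d.$$
Solve for $K$ and $T$, and substitute in (10):
$$R\equiv(1-c)Q-\frac{2-c-d}2\,E+\frac{d-c}2\,\mathcal RE.$$
Here $d=1$ for $q=1$, and $d=3c/(4c-1)$ for $q=2/3$. In both cases
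$$\frac{2-c-d}2=\frac{1-c}{1+\beta}.$$
Now restrict to $\Theta$, where $R$ vanishes. Lemma A.1(c) gives $|P_\Theta\mathcal RE|_1\le C\epsilon p\sqrt D$. By (8),
$$|(1+\beta)P_\Theta Q-E|_1\le C\sqrt{\epsilon p}\,D.$$
The matrix on the left is $P_\Theta(X+\beta Q)$. ∎

**Proof of Theorem 2.1.** Let $X$ be the near-optimal matrix given by Proposition B.2. It equals $\Delta/\sqrt p$ outside $O(\gamma)$ lines and vanishes on them. Since $\|F-e_f\|^2\ge\frac12(\Delta-M)^2$ at each pair,
$$D\le C\epsilon p\,(1+\mathcal L_{\rm test}).$$
Multiply the second bound of Proposition C.1 by $\sqrt p/|\Theta|$, and use $|\Theta|\ge\epsilon p^2/2$. The entries of $\sqrt p\,Q-M$ equal $p^{-1/2}$, so this bounds the part of (3) outside the zeroed lines.

Those lines contain a fraction $O(\gamma/p)=O(\epsilon^2)$ of $\Theta$. By Cauchy–Schwarz, they contribute at most $C\epsilon\sqrt{1+\mathcal L_{\rm test}}$. This proves (3).

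At most $p$ test pairs have $x+y=0$. At any other pair, a correct prediction requires $\Delta(x,y)\chi(x+y)\ge0$, even if ties are counted as correct. Such a pair contributes at least $\beta\ge1$ to the sum in (3), which gives the accuracy bound.

For the loss bound we may assume $\mathcal L_{\rm test}\le\frac12(1+\beta)^2$. Then (3) shows that the mean of $|\Delta-M|$ over $\Theta$ is at least $1+\beta-C\sqrt\epsilon$. Apply Cauchy–Schwarz. ∎

## Appendix D: Bounding the test outputs

Assume the setting of Theorem 3.1, and put $\tau=\log^{10}p$.

**Proposition D.1.** *From any near-optimal matrix, zeroing $O(\gamma)$ suitable lines gives a near-optimal matrix with $\|E\|_F^2\le C\tau^4\epsilon p$.*

*Proof.* **Step 1: no line carries much of the penalty.** Zero a set of lines so as to minimize $G$ plus the number of lines zeroed. This number is $O(\gamma)$, and the result $X=\sum_i\sigma_iu_iv_i^\top$ is near-optimal. Zeroing one more line lowers $G$ by at most $1$.

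Zeroing row $x$ replaces $X^\top X$ by $X^\top X-X^\top e_xe_x^\top X$. By concavity of $\operatorname{tr}(\cdot)^{q/2}$ on the row space of $X$, this lowers $\Phi$ by at least $\frac q2\sum_i\sigma_i^qu_i(x)^2$. It raises the loss term by at most $1/2$. The same holds for columns, so for all $x,y$,
$$\sum_i\sigma_i^qu_i(x)^2\le C,\qquad\sum_i\sigma_i^qv_i(y)^2\le C.\tag{11}$$

**Step 2: large singular components are not concentrated on $\Theta$.** Let $L_s$ be the part of $X$ with singular values in $(s,2s]$, and put $\nu=\|L_s\|_*\le\|L_s\|_F^2/s$. Its entries are $\langle a_x,b_y\rangle$, where $a_x=(\sqrt{\sigma_i}\,u_i(x))_i$ and $b_y=(\sqrt{\sigma_i}\,v_i(y))_i$ range over these singular values. By (11),
$$\|a_x\|^2\le Cs^{1-q},\qquad\sum_x\|a_x\|^2=\nu,$$
and likewise for $b_y$.

Put the rows with $\|a_x\|^2\le\nu/p$ in one class, and group the others dyadically by $\|a_x\|^2$. There are $O(\log p)$ classes. A class $I$ with largest value $\mu$ satisfies $\mu|I|\le2\nu$. Group the columns in the same way. For each block $I\times I'$,
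$$\mu\mu'(|I|+|I'|)\le Cs^{1-q}\nu.$$
Apply Lemma A.1(d), rescaled, to each block and sum:
$$\|P_\Theta L_s\|_F^2\le C(\epsilon+s^{-q}\log^5p)\,\|L_s\|_F^2.$$

Let $L$ be the part of $X$ with singular values above $\tau$. Since $\|X\|\le Cp^{3/2}$, it is a sum of $O(\log p)$ orthogonal pieces $L_s$ with $s\ge\tau$. By Cauchy–Schwarz,
$$\|P_\Theta L\|_F=o(1)\,\|L\|_F.\tag{12}$$

**Step 3: $E$ is close to a matrix of small operator norm.** We may assume $\|E\|_F^2\ge\epsilon p$, so that $\gamma=o(\|E\|_F^2)$. Let $R'$ be the part of $R$ with singular values above $4$. Then $\lambda\Phi(R')\le\frac18\|R'\|_F^2$. Taking $H=R'$ in (7) gives $\|R'\|_F^2\le C\gamma$.

Put $V=Q-(R-R')-(X-L)$. Then $E=V-L-R'$ and $\|V\|\le2\tau$. Since $\langle L,X-L\rangle=0$, pairing this identity with $L$ gives
$$\|L\|_F^2\le5\|L\|_*+\|L\|_F\|R'\|_F+\|P_\Theta L\|_F\|E\|_F.$$
Using $\|L\|_*\le\|L\|_F^2/\tau$ and (12), we get $\|L\|_F=o(\|E\|_F)$. Thus
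$$\|E-V\|_F=o(\|E\|_F),\qquad\|V\|\le2\tau.\tag{13}$$

**Step 4: reduction to a growth estimate.** Define
$$\mathcal M(\sigma)=\min_{t\ge0}\Big[\tfrac12(t-\sigma)^2+\lambda t^q\Big],\qquad\mathcal M(Y)=\sum_i\mathcal M(\sigma_i(Y)).$$
Then $\mathcal M(1)=\psi(c)$ and $\mathcal M'(1)=1-c$. Put $Z=Q-E=X+R$. Mirsky's inequality and comparison with $cQ$ give
$$\mathcal M(Z)\le G(X)\le p\,\mathcal M(1)+C\gamma.$$
Also $|\langle E,Q\rangle|\le C\sqrt{\epsilon p}\,\|E\|_F$. So it suffices to prove
$$\mathcal M(Z)\ge p\,\mathcal M(1)-(1-c)\langle E,Q\rangle+\frac{\|E\|_F^2}{C\tau^2}.\tag{14}$$

**Step 5: the cubic penalty.** Here $\mathcal M$ is convex, so
$$\mathcal M(Z)\ge p\,\mathcal M(1)+(1-c)(\|Z\|_*-p).$$
By Lemma A.1(c), the skew-symmetric part of $Q^\top E$ has squared Frobenius norm
$$\tfrac12\big(\|E\|_F^2-\langle E,\mathcal RE\rangle\big)=\big(\tfrac12+o(1)\big)\|E\|_F^2.$$
Let $K$ be the skew-symmetric part of $Q^\top V$. By (13),
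$$\|K\|\le2\tau,\qquad\|K\|_F\le\|E\|_F,\qquad\langle Q^\top E,K\rangle\ge\tfrac13\|E\|_F^2.$$
For $h>0$, the matrix $e^{-hK}$ is orthogonal, with
$$\operatorname{tr}e^{-hK}\ge p-\tfrac12h^2\|K\|_F^2,\qquad\|e^{-hK}-I+hK\|_F\le h^2\tau\|K\|_F.$$
Hence
$$\|Z\|_*\ge\langle I-Q^\top E,e^{-hK}\rangle\ge p-\langle E,Q\rangle+\big(\tfrac h3-2h^2\tau\big)\|E\|_F^2.$$
Taking $h=1/(12\tau)$ proves (14).

**Step 6: ordinary weight decay.** We first show that for $\sigma\ge1$,
$$\mathcal M(\sigma)+\mathcal M(1/\sigma)-2\mathcal M(1)\ge C^{-1}\min(\sigma-1/\sigma,\,1)^2.\tag{15}$$
If $\sigma\ge1/4$, then $\lambda\sigma^{-4/3}<1/2$. By scaling and the description of $c$ in Section 2.2, the minimum defining $\mathcal M(\sigma)$ is attained at $t=\kappa\sigma$ with $\frac12<\kappa<1$. Differentiating gives
$$\mathcal M'(\sigma)=(1-\kappa)\sigma,\qquad\mathcal M''(\sigma)=-\frac{1-\kappa}{4\kappa-1}.$$
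So the second derivative of $\mathcal M$ with respect to $\log\sigma$ is
$$\sigma^2(1-\kappa)\,\frac{4\kappa-2}{4\kappa-1}>0.$$
This proves (15) for $\sigma\le4$. For $\sigma\ge4$, considering $t\le3$ and $t\ge3$ separately gives $\mathcal M(\sigma)\ge3^{2/3}\lambda$. Since $\mathcal M(1)\le\lambda$ and $3^{2/3}>2$, (15) holds there too.

Now we use that $E$ is supported on the rows $A$. Let $\Pi_A$ be the coordinate projection onto $A$, and put $E'=E-EQ^\top\Pi_AQ$. Applying Lemma A.1(e) to each row gives
$$\|E-E'\|_F\le\eta\|E\|_F,\qquad\eta=p^{-\delta/2+o(1)}.$$
The matrix $B=E'Q^\top$ satisfies $B=\Pi_AB(I-\Pi_A)$. Hence $Z'=Q-E'=(I-B)Q$ is orthogonally equivalent to a direct sum of an identity matrix and blocks
$$\begin{pmatrix}1&-r_i\\0&1\end{pmatrix},$$
where the $r_i$ are the nonzero singular values of $E'$. Each block has singular values $\sigma$ and $1/\sigma$ with $\sigma-1/\sigma=r_i$.

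By (13) and Mirsky's inequality, $\sum_i\min(r_i,2\tau)^2=(1-o(1))\|E\|_F^2$. So (15) gives
$$\mathcal M(Z')\ge p\,\mathcal M(1)+\frac{\|E\|_F^2}{C\tau^2}.$$

It remains to compare $Z$ with $Z'$. Write $\mathcal M(\sigma)=\frac{1-c}2\sigma^2+\phi(\sigma)$. The function $\phi$ is locally Lipschitz, is smooth near $1$, and has $\phi'(1)=0$. Since $0\le\mathcal M'(\sigma)\le\sigma$ almost everywhere, $|\phi'(\sigma)|\le C|\sigma-1|$ almost everywhere. By Mirsky's inequality and Cauchy–Schwarz,
$$\sum_i\big|\phi(\sigma_i(Z))-\phi(\sigma_i(Z'))\big|\le C\eta\|E\|_F^2.$$
Finally, $\langle E',Q\rangle=0$ and $\|E'\|_F\le\|E\|_F$, so $\|Z\|_F^2-\|Z'\|_F^2\ge-2\langle E,Q\rangle$. Therefore
$$\mathcal M(Z)\ge\mathcal M(Z')-(1-c)\langle E,Q\rangle-C\eta\|E\|_F^2.$$
Since $\eta\tau^2\to0$, this proves (14). ∎

**Proof of Theorem 3.1.** Propositions B.2 and D.1 give a near-optimal matrix $X$ that equals $\Delta/\sqrt p$ outside $O(\gamma)$ lines and has $D\le C\tau^4\epsilon p$. Since $|\Theta|\ge\rho\epsilon p^2/2$, Proposition C.1 gives
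$$\frac1{|\Theta|}\big|P_\Theta(\sqrt p\,X+\beta M)\big|_1\le\frac{C\tau^4\sqrt\epsilon}\rho=p^{\delta-\alpha/2+o(1)}.$$
The zeroed lines and the pairs with $x+y=0$ make up a fraction $O(p^{\delta-1/12})$ of $\Theta$. Every other correctly classified test pair contributes at least $1$ to the sum on the left. This proves the bound on test accuracy.

For the training set, $\|X-cQ\|_F^2\le CD=o(p)$ and $\mathcal J^\perp=o(p)$. Hence, on all but $o(p^2)$ training pairs, $F(x,y)$ is within $o(1)$ of
$$\frac{1+c\chi(x+y)}2\,e_1+\frac{1-c\chi(x+y)}2\,e_{-1}.$$
When $x+y\ne0$, the largest coordinate of this vector is the correct one, by a margin of $c$. ∎
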